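# A Short Proof of a Corrected Stability Threshold for Quantum Encrypted Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum encrypted control protects a feedback loop with keys that the sensor and the actuator extract from entangled qubits. The main theorem of Ren, Quevedo, Sukkarieh and Shi states that a nominally stable single-input linear loop remains mean-square stable when the key error probability is below an explicit threshold. This paper gives a short proof, for independent and identically prepared qubit pairs, by estimating one step of a single scalar quantity. A positive threshold, uniform over all imperfect Bell states, follows from the triangle inequality. The explicit value is false as printed, so we prove it with three amendments. An expectation is moved out of a denominator, the matrix norm accounts for coordinate sign changes, and asymmetric errors are measured by the larger conditional error probability. Counterexamples show that none of the three can be omitted. The proof also removes one term from the formula and gives an explicit exponential decay rate.

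**Keywords:** Encrypted control, quantum keys, mean-square stability

## 1 Introduction

When a feedback loop is closed over a network, its signals are exposed both in transit and inside the controller. Encrypted control limits this exposure by evaluating the control law on ciphertexts. In [1], this was achieved with multiplicatively homomorphic encryption, and in [2] with the Paillier scheme. The field is surveyed in [3]. In [4], quantum key distribution supplied the keys of a networked loop, and errors in the raw keys were treated as noise.

In [5], Ren, Quevedo, Sukkarieh and Shi introduced quantum encrypted control ($\mathsf{QEC}$), in which the sensor and the actuator obtain their keys by measuring Bell pairs. The scheme was extended in [6] to explicit model predictive control with identical keys. The central robustness result, [5, Theorem 2], gives a threshold on the key error probability below which the loop is mean-square stable. To our knowledge, the only earlier argument for it is [5, Appendix A].

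That argument raises two issues. First, it passes through several layers: moments of the key errors, the law of total variance, a recursion for the second-moment matrix, an $n^2\times n^2$ Kronecker representation, and a spectral radius bound on the tensor product. Second, the resulting formula admits unstable loops, so the statement must be corrected before it can be proved.

In this paper, we work directly with the squared length of the state. For the single-input model of [5], the contributions are the following.

- (i) We prove that a positive threshold exists, uniformly over all imperfect Bell states. The only probabilistic computation is the mean of a weighted count of mismatched bits.
- (ii) We prove the explicit threshold, with three amendments, from one bias–variance identity. One of the three terms in the original formula turns out to be unnecessary.
- (iii) We show that each amendment is needed even when the other two have been made.

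The tools are classical. Quadratic Lyapunov functions for systems with i.i.d. coefficients are treated in [7, Chapter 9] and [8]. Weighing nominal contraction against occasional bounded growth is familiar from the analysis of packet dropouts, e.g., [9]. From [5] we take the multiplicative form of the key error and the use of a norm in which the ideal loop contracts. The moment calculation for (ii) is a shortened version of the one in [5], extended to asymmetric errors. No result from these works is assumed.

Section 2 describes the model and the claim of [5]. Section 3 states the theorem and compares it with that claim. Section 4 gives the counterexamples, and Section 5 concludes. The theorem is proved in Appendix A.

**Notations:** We write $\mathsf E$ for expectation, $\mathsf D$ for variance, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm. The $i$th entry of $\mathbf x$ is $[\mathbf x]_i$, and $\mathbf e_i$ is the $i$th standard basis vector.

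## 2 Preliminaries and Problem Definition

### 2.1 Quantum Encrypted Control

Following [5], the plant is

$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf B u(t),\qquad \mathbf x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R,$$

with a given initial state, and the intended input is $\mathbf K\mathbf x(t)$. Set

$$\mathbf M_0:=\mathbf A+\mathbf B\mathbf K,\qquad \mathbf M_1:=\mathbf B\mathbf K,\qquad \epsilon:=1-\rho(\mathbf M_0).$$

We assume $\mathbf M_1\ne0$, since otherwise the keys have no effect on the state.

At each time, the sensor holds a fresh key $q_{\rm se}$ with bits $b_{i,j}$, where $1\le i\le n$ and $0\le j\le w_b-1$. The actuator holds corresponding bits $\hat b_{i,j}$. They form

$$\beta_i=1+\sum_j\gamma_jb_{i,j},\qquad \hat\beta_i=1+\sum_j\gamma_j\hat b_{i,j},\tag{1}$$

where $\gamma_j=2^j$ for $j\le w_b-2$ and $\gamma_{w_b-1}=-(2^{w_b-1}+1)$. This encoding is a bijection onto $\{\pm1,\dots,\pm2^{w_b-1}\}$, so $|\beta_i|\ge1$. Summing geometric series gives

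$$\sum_j\gamma_j=-2,\qquad \sum_j|\gamma_j|=2^{w_b},\qquad C:=\sum_j\gamma_j^2=\frac{4^{w_b}+3\cdot2^{w_b}+2}{3}.\tag{2}$$

In the exponential-logarithmic realization, the sensor sends $\exp([\mathbf x]_i/\beta_i)$ and the controller raises it to the power $[\mathbf K]_i$. The actuator takes logarithms, multiplies by $\hat\beta_i$, and sums over $i$. The applied input is therefore $\sum_i(\hat\beta_i/\beta_i)[\mathbf K]_i[\mathbf x]_i$, and the successor of a state $\mathbf x$ is

$$\mathbf x^+=\mathbf M_0\mathbf x+\mathbf B\sum_{i}\lambda_i[\mathbf K]_i[\mathbf x]_i,\qquad 
\lambda_i:=\frac{\hat\beta_i}{\beta_i}-1=\frac1{\beta_i}\sum_j\gamma_j(\hat b_{i,j}-b_{i,j}).\tag{3}$$

### 2.2 Quantum Key Errors

We use Assumption 1 of [5], with the independence used there written out.

**Assumption 1 (Quantum Key Errors).** *For every $t,i,j$, the pair $(b_{i,j},\hat b_{i,j})$ is the outcome of measuring, in the computational basis, an independent copy of a fixed unit vector*

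$$a|00\rangle+b|01\rangle+c|10\rangle+d|11\rangle .$$

The pairs are thus i.i.d., and take the values $00,01,10,11$ with probabilities $|a|^2,|b|^2,|c|^2,|d|^2$. The mismatch probability and its conditional versions given the sensor's bit are

$$p:=|b|^2+|c|^2,\qquad p_0:=\frac{|b|^2}{|a|^2+|b|^2},\qquad p_1:=\frac{|c|^2}{|c|^2+|d|^2},$$

with $0/0:=0$. Put $\bar p:=\max\{p_0,p_1\}$. We call the errors *symmetric* if $p_0=p_1$, in which case $\bar p=p$.

### 2.3 The Threshold Problem

For $\alpha,m>0$, define

$$F(\alpha,m):=\frac{\epsilon}{\max\{16m^2,\ 16m,\ 4\alpha m^2\}}.$$

Theorem 2 of [5] claims that $\mathsf E(\mathbf x(t)\mathbf x^\top(t))\to0$ whenever Assumption 1 holds, $\rho(\mathbf M_0)<1$, and

$$p\le F\big(A_0,\|\mathbf M_1\|_{\rm op}\big),\qquad A_0:=\frac{C}{\mathsf E(\beta_i^2)}.\tag{4}$$

Here $\|\cdot\|_{\rm op}$ is an unspecified induced norm determined by $\mathbf M_0$. Our aim is a short proof of both parts of this claim: the existence of a positive threshold, and its value once corrected.

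## 3 Stability under Intrinsic Quantum Error

### 3.1 Main Result

Suppose $\rho(\mathbf M_0)<1$ and let $r:=1-\epsilon/2$. Fix any inner-product norm $|\cdot|_\ast$ on $\mathbb R^n$ such that

$$|\mathbf M_0\mathbf x|_\ast\le r|\mathbf x|_\ast .\tag{5}$$

One choice, determined by $\mathbf M_0$, is $|\mathbf x|_\ast^2=\sum_{k\ge0}r^{-2k}\|\mathbf M_0^k\mathbf x\|^2$. The series converges because $r>\rho(\mathbf M_0)$, and shifting its index gives (5). Define

$$\|\mathbf M\|_\ast:=\max\big\{|\mathbf M\mathbf S\mathbf x|_\ast:\ |\mathbf x|_\ast\le1,\ \mathbf S=\operatorname{diag}(\pm1,\dots,\pm1)\big\},$$

and set

$$\mu:=\|\mathbf M_1\|_\ast=|\mathbf B|_\ast\max_{|\mathbf x|_\ast\le1}\sum_i\big|[\mathbf K]_i[\mathbf x]_i\big|,\qquad L:=2^{w_b}\mu,\qquad A:=\mathsf E\Big(\frac{C}{\beta_i^2}\Big).\tag{6}$$

**Theorem 1.** *Let Assumption 1 hold and let $\rho(\mathbf A+\mathbf B\mathbf K)<1$. Suppose that at least one of the following conditions is satisfied:*

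$$\text{(i)}\quad p\le p^\circ:=\frac{\epsilon}{4L(L+2)},\qquad\qquad 
\text{(ii)}\quad \bar p\le p^\ast:=\frac{\epsilon}{\max\{16\mu,\ 4A\mu^2\}}.$$

*Then every trajectory of the encrypted loop (3) satisfies*

$$\mathsf E|\mathbf x(t)|_\ast^2\le\Big(1-\frac\epsilon8\Big)^t|\mathbf x(0)|_\ast^2,\qquad t\in\mathbb N.$$

*In particular, $\lim_{t\to\infty}\mathsf E(\mathbf x(t)\mathbf x^\top(t))=0$.*

Appendix A contains the proof.

### 3.2 Relation to the Original Statement

The number $p^\circ$ is positive and does not depend on $a,b,c,d$. Part (i) therefore proves the existence claim of [5] with no additional hypothesis.

Since $p^\ast\ge F(A,\|\mathbf M_1\|_\ast)$, part (ii) proves the explicit criterion (4) with the following amendments.

- **(a) $A_0$ becomes $A$.** The variance computed in [5, Appendix A] contains $\mathsf E(1/\beta_i^2)$. It is replaced by $1/\mathsf E(\beta_i^2)$ in the last step of that argument.

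- **(b) $\|\cdot\|_{\rm op}$ becomes $\|\cdot\|_\ast$.** Each coordinate has its own key, so the variance of the input is proportional to $\sum_i([\mathbf K]_i[\mathbf x]_i)^2$, whereas [5] uses $(\mathbf K\mathbf x)^2$. The signs in $\|\cdot\|_\ast$ prevent cancellation between coordinates. This norm is still determined by $\mathbf M_0$. It equals the operator norm of $|\cdot|_\ast$ when the Gram matrix of $|\cdot|_\ast$ is diagonal, for example when $n=1$.

- **(c) $p$ becomes $\bar p$.** Lemma 1 of [5] asserts that $p_0=p_1=p$, which does not follow from Assumption 1. Whenever that assertion holds, this amendment changes nothing.

One could instead allow the norm in (4) to depend on $\mathbf M_1$ and $w_b$ as well. For $n\ge2$, that reading follows from part (i) with no further amendment. Indeed, $\mathbf M_1$ has rank one, so $\mathbf v$ and $\mathbf M_1\mathbf v$ are linearly independent for some $\mathbf v$. Choose a norm that gives them lengths $1$ and $\epsilon/(16p^\circ)$, respectively. The threshold in (4) is then at most $p^\circ$. For $n=1$, Example 1 below refutes this reading too.

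## 4 Counterexamples and Sharpness

This section is not needed for the proof of Theorem 1. Each of the three examples omits one amendment and remains a counterexample when the other two are made.

### 4.1 Settings

By the *balanced state* we mean $|a|^2=|d|^2=(1-p)/2$ and $|b|^2=|c|^2=p/2$. Its errors are symmetric and its sensor bits are fair. By (1) and (2), $\beta_i$ has mean $0$ and variance $C/4$. Since $|\beta_i|=1$ with probability $2^{1-w_b}$,

$$A_0=4,\qquad A\ge 2^{1-w_b}C\ge 2^{w_b+1}/3.\tag{7}$$

For this state, (3) and formula (10) in Appendix A give

$$\mathsf E(\lambda_i\mid q_{\rm se})=-2p,\qquad \mathsf D(\lambda_i\mid q_{\rm se})=p(1-p)C/\beta_i^2 .$$

Hence, when $n=1$, each step multiplies the second moment of the state by exactly

$$(\mathbf M_0-2p\mathbf M_1)^2+p(1-p)A\mathbf M_1^2.\tag{8}$$

### 4.2 Necessity of the Amendments

**Example 1 (the expectation).** Take $n=1$, $\mathbf A=\mathbf B=1$, $\mathbf K=-1$, $w_b\ge5$, and the balanced state with $p=1/16$. Then $\epsilon=1$, every induced norm of $\mathbf M_1$ equals $1$, and $F(A_0,1)=1/16$. Thus (4) holds. By (7), however, the factor (8) is at least

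$$\frac{15}{256}\cdot\frac{64}{3}=\frac54 .$$

The second moment diverges for every $\mathbf x(0)\neq0$.

**Example 2 (the norm).** Take $n=2$, $w_b=1$, and the balanced state with $p=1/16$. Here $\beta_i=\pm1$, so $A=A_0=4$. Let

$$\mathbf M_0=\begin{bmatrix}10&-10\\10&-10\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}1\\-1\end{bmatrix}.$$

Since $\mathbf M_0^2=0$, we have $\epsilon=1$. Let $N$ be whichever norm on $\mathbb R^2$ is assigned to $\mathbf M_0$. Choose a supporting functional $\mathbf K$ at $\mathbf B$, so that $\mathbf K\mathbf B=1$ and $|\mathbf K\mathbf x|\,N(\mathbf B)\le N(\mathbf x)$ for all $\mathbf x$. Put $\mathbf A=\mathbf M_0-\mathbf B\mathbf K$. Then $\|\mathbf M_1\|_{\rm op}=1$, and (4) holds.

With probability $15/256$, a mismatch occurs in coordinate $i$ only. The transition matrix is then

$$\mathbf\Phi_i=\mathbf M_0-2[\mathbf K]_i\mathbf B\mathbf e_i^\top,\qquad \det\mathbf\Phi_i=40[\mathbf K]_i .$$

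As $[\mathbf K]_1-[\mathbf K]_2=1$, some $i$ has $|\det\mathbf\Phi_i|\ge20$. For this $i$,

$$\|\mathbf\Phi_i^t\mathbf e_1\|^2+\|\mathbf\Phi_i^t\mathbf e_2\|^2\ge2|\det\mathbf\Phi_i|^t\ge2\cdot20^t .$$

The first $t$ transitions all equal $\mathbf\Phi_i$ with probability $(15/256)^t$. The values of $\mathsf E\|\mathbf x(t)\|^2$ for $\mathbf x(0)=\mathbf e_1$ and $\mathbf x(0)=\mathbf e_2$ therefore sum to at least $2(300/256)^t$. At least one of them is unbounded.

**Example 3 (asymmetric errors).** Take $n=1$, $w_b=64$, $b=d=0$, and $p=|c|^2=1/64$. Let $\mu=4^{-64}$, $\mathbf M_1=-\mu$ and $\mathbf M_0=1-\mu/4$. Since $A\le C\le4^{64}$, we have $F(A,\mu)=\epsilon/(16\mu)=p$.

All the actuator's bits are zero, so $\lambda_1=1/\beta_1-1$. This vanishes when all the sensor's bits are zero, which has probability $(63/64)^{64}<0.4$. Otherwise it is at most $-1/2$. Thus $\mathsf E\lambda_1\le-0.3$, and each step multiplies $\mathsf E\mathbf x(t)$ by

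$$1-\mu/4-\mu\,\mathsf E\lambda_1\ge1+\mu/20 .$$

For $\mathbf x(0)\ne0$ the mean diverges, and so does the second moment.

### 4.3 Sharpness

As a general bound, $p^\ast$ cannot be enlarged by more than a constant factor. Take $n=1$, $\mathbf M_0=1-\epsilon$, $\mathbf M_1=-\mu$, and the balanced state with $p\le1/2$. For (8) to be less than $1$, we need both $2p\mu<\epsilon$ and $pA\mu^2/2<2\epsilon$. Together these force $p<16p^\ast$. By (7), the tolerable error probability of these loops decays exponentially in $w_b$, whereas the threshold in (4) does not depend on $w_b$.

## 5 Conclusions

For a nominally stable single-input loop with i.i.d. key pairs, mean-square stability of $\mathsf{QEC}$ under small key errors follows from a one-step estimate in a norm adapted to the ideal loop. The triangle inequality shows that a threshold exists, and a bias–variance identity gives the corrected formula of [5]. No matrix recursion or Kronecker representation is needed. The correction also reveals a design constraint: longer keys can require exponentially smaller bit error rates.

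## Appendix

### A Proof for Theorem 1

It suffices to prove that

$$\mathsf E|\mathbf x^+|_\ast^2\le1-\epsilon/8\qquad\text{for every fixed }\mathbf x\text{ with }|\mathbf x|_\ast=1.\tag{9}$$

Indeed, (3) is linear in $\mathbf x$ and the keys at time $t$ are independent of $\mathbf x(t)$, so (9) iterates to the stated bound. By equivalence of norms, $\mathsf E\|\mathbf x(t)\|^2\to0$, and this quantity bounds every entry of $\mathsf E(\mathbf x(t)\mathbf x^\top(t))$ in absolute value.

Fix such an $\mathbf x$ and put $y_i:=|\mathbf B|_\ast\big|[\mathbf K]_i[\mathbf x]_i\big|$. By (6), $\sum_iy_i\le\mu$.

**(i)** Since $|\beta_i|\ge1$, (3) and (5) give

$$|\mathbf x^+|_\ast\le r+Z,\qquad Z:=\sum_{i,j}y_i|\gamma_j|\,|\hat b_{i,j}-b_{i,j}| .$$

By (2), $0\le Z\le L$ and $\mathsf EZ\le pL$. Hence

$$\mathsf E|\mathbf x^+|_\ast^2\le r^2+(2+L)\,\mathsf EZ\le\Big(1-\frac\epsilon2\Big)+\frac\epsilon4,$$

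which implies (9).

**(ii)** Given $q_{\rm se}$, the differences $\hat b_{i,j}-b_{i,j}$ are independent, with means $p_0(1-b_{i,j})-p_1b_{i,j}$ and variances at most $\bar p$. By (1) and (2), $\sum_j\gamma_jb_{i,j}=\beta_i-1$ and $\sum_j\gamma_j(1-b_{i,j})=-\beta_i-1$. Therefore

$$\mathsf E(\lambda_i\mid q_{\rm se})=-p_0\Big(1+\frac1{\beta_i}\Big)-p_1\Big(1-\frac1{\beta_i}\Big)\in[-2\bar p,0],\qquad \mathsf D(\lambda_i\mid q_{\rm se})\le\frac{\bar pC}{\beta_i^2}.\tag{10}$$

The $\lambda_i$ are conditionally independent and $|\cdot|_\ast$ comes from an inner product, so the bias–variance identity gives

$$\mathsf E\big(|\mathbf x^+|_\ast^2\mid q_{\rm se}\big)=\big|\mathsf E(\mathbf x^+\mid q_{\rm se})\big|_\ast^2+\sum_iy_i^2\,\mathsf D(\lambda_i\mid q_{\rm se})\le(r+2\bar p\mu)^2+\bar p\sum_iy_i^2\frac{C}{\beta_i^2}.$$

Averaging over $q_{\rm se}$, and using $\sum_iy_i^2\le\mu^2$ and $\bar p\le p^\ast$, we obtain

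$$\mathsf E|\mathbf x^+|_\ast^2\le(r+2\bar p\mu)^2+\bar pA\mu^2\le\Big(1-\frac{3\epsilon}8\Big)^2+\frac\epsilon4\le1-\frac\epsilon8 .$$

This is (9). $\square$
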